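\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.05in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\norm}[1]{\|#1\|}

\title[Compactness and limits for real order total variation]
{Sharp compactness and exact variational limits for the real order total variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Liu, Lu and He showed that the Riemann--Liouville total variation $TV^r$ on the
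unit cube is lower semi-continuous jointly in the function and the order. They
obtained $L^1$ compactness under additional assumptions on integrability,
boundary traces and smooth approximability. We remove these assumptions and
make both conclusions optimal. We find the exact range of exponents for $L^q$
compactness. When the orders decrease to a positive integer, $L^1$ compactness
can fail, but only through one Dirac mass at a corner. We also compute the Mosco
limit along sequences of orders. In dimension at least two it contains, at
integer orders, boundary conditions and a boundary energy. Finally, we prove that
every function with finite $TV^r$ is a strict limit of smooth functions.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Variational methods in imaging measure the regularity of an image by a
semi-norm. In the model of Rudin, Osher and Fatemi \cite{ROF}, a noisy image $f$
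on $Q:=(0,1)^N$ is replaced by the minimizer of
\[
\norm{u-f}_{L^2(Q)}^2+\lambda\, TV(u).
\]
A total variation of fractional order can take the place of $TV$ \cite{ZC}, and
it can also serve as the loss function of a learning scheme \cite{LLH}. If the
order is itself learned, two questions arise. Do sequences of bounded energy
converge when the order varies, and what is the limiting energy? This article
answers both.

Let $\partial_i^s$ be the left Riemann--Liouville derivative of order
$s\in[0,1]$ in the variable $x_i$, in the sense of distributions on $Q$. For an
integer $k\ge0$ put
\[
\nabla^{k,s}u:=(\partial_{j_1}\cdots\partial_{j_k}\partial_i^su)_{i,j_1,\dots,j_k},
\]
which takes values in $(\R^N)^{\otimes(k+1)}$. A norm $\Phi$ on this space is
\emph{admissible} if $\Phi(A)\le\Phi(B)$ whenever $|A|\le|B|$ entry by entry.
For a measure $\mu$, we write $\Phi(\mu)$ for its variation measure with respect
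to $\Phi$.

\begin{define}\label{def:TV}
Let $r=k+s$ with $0<s\le1$, and $u\in L^1(Q)$. We set
$TV^r_\Phi(u):=\Phi(\nabla^{k,s}u)(Q)$ if $\nabla^{k,s}u$ is a finite measure,
and $TV^r_\Phi(u):=+\infty$ otherwise. The space $BV^r(Q)$ consists of the
functions for which this quantity is finite.
\end{define}

The semi-norms $TV^r_{\ell^p}$ of \cite{LLH} are special cases (Section
\ref{sec:norm}). We consider orders and admissible norms such that
\begin{equation}\label{seq}
r_n=k+s_n,\quad s_n\in(0,1),\quad s_n\to s\in[0,1],\quad r:=k+s,\quad
\Phi_n\to\Phi\text{ pointwise}.
\end{equation}
This loses no generality. Apart from finitely many terms, a convergent sequence
of positive orders splits into at most two sequences of this form and a constant
sequence of integers, to which the classical theory applies.

The main theorem of Liu, Lu and He \cite[Theorem 1.4]{LLH} assumes that
$\norm{u_n}_{L^p}+TV^{r_n}(u_n)$ is bounded for some $p>1$. It gives
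$\liminf TV^{r_n}(u_n)\ge TV^r(u)$ along a weakly convergent subsequence. For
$r>0$ it gives strong $L^1$ convergence under two more assumptions: the $u_n$
lie in $BV(Q)$ with uniformly bounded traces, and $u_n\in SV^{r_n}(Q)$, the
closure of $C^\infty(Q)$ under strict convergence. Whether $SV^r=BV^r$ is left
open in \cite[Section 3.1]{LLH}.

Our first result needs none of these assumptions. The obstruction to compactness
is the function
\[
K_s(x):=\prod_{i=1}^N s\,x_i^{s-1},\qquad\text{for which}\qquad
\int_QK_s\,dx=1,\quad \nabla^{k,s}K_s=0 .
\]

\begin{theorem}[see Theorem \ref{thm:compact}]\label{intro:compact}
Let $N\ge2$, assume \eqref{seq} with $r>0$, and suppose that
$|\int_Qu_n\,dx|+TV^{r_n}_{\Phi_n}(u_n)$ is bounded. Along a subsequence the
following hold, with $q\in[1,\infty]$.
\begin{enumerate}[1.]
\item If $s>0$, then $u_n$ converges strongly in $L^q(Q)$ whenever
$1/q>\max\{1-r/N,\,1-s\}$.
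\item If $s=0$, there is a convergent sequence of numbers $a_n$ such that
$u_n-a_nK_{s_n}$ converges strongly in $L^q(Q)$ whenever $1/q>1-r/N$. Here
$K_{s_n}$ tends to the Dirac mass at the origin. If all $u_n$ belong to one space
$L^p(Q)$ with $p>1$, then $a_n=0$ for large $n$.
\end{enumerate}
Both ranges of $q$ are optimal for every such sequence of orders.
\end{theorem}

Our second result replaces lower semi-continuity by the exact limit. Let
\[
F_i:=\{x:\ x_i=0,\ 0<x_j<1\text{ for }j\ne i\},
\]
and let $T_i$ be the trace on $F_i$. Let $W^k_-$ be the closed subspace of
$W^{k,1}(Q)$ in which all derivatives of order less than $k$ have zero trace on
$F_1,\dots,F_N$. In particular $W^0_-=L^1(Q)$. Put $\one:=e_1+\dots+e_N$.

\begin{define}\label{def:E}
For $N\ge2$ we define $E_{k,s}:L^1(Q)\to[0,+\infty]$ as follows.
\begin{enumerate}[1.]
\item If $0<s<1$, then $E_{k,s}:=TV_\Phi^{k+s}$.
\item $E_{k,1}(u):=TV^{k+1}_\Phi(u)$ if $u-a\in W^k_-$ for some constant $a$, and
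$E_{k,1}(u):=+\infty$ otherwise.
\item $E_{0,0}(u):=\Phi(\one)\norm u_{L^1(Q)}$. For $k\ge1$,
\begin{equation}\label{Ek0}
E_{k,0}(u):=\Phi(\one\otimes\nabla^ku)(Q)+\sum_{i=1}^N
\Phi\big((\one-e_i)\otimes e_i^{\otimes k}\big)
\int_{F_i}|T_i\partial_i^{k-1}u|\,d\mathcal H^{N-1}
\end{equation}
if $u\in BV^k(Q)\cap W^{k-1}_-$, and $E_{k,0}(u):=+\infty$ otherwise.
\end{enumerate}
\end{define}

\begin{theorem}[see Theorem \ref{thm:limit}]\label{intro:limit}
Let $N\ge2$ and assume \eqref{seq}. For every $p\in[1,\infty)$, the functionals
$TV^{r_n}_{\Phi_n}$ converge to $E_{k,s}$ in the sense of Mosco in $L^p(Q)$. That
is, $E_{k,s}(u)$ is a lower bound along all sequences converging weakly to $u$,
and it is attained along a sequence converging strongly to $u$.
\end{theorem}

We also treat $p=\infty$ and $N=1$, and we prove that $SV^r=BV^r$. The main tool
is a structure theorem (Theorem \ref{thm:structure}). For $N\ge2$ and non-integer
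$r>1$, the boundary singularities in the different coordinate directions must be
compatible, and only multiples of $K_s$ survive. Once that multiple is removed,
the function satisfies homogeneous boundary conditions and a Poincar\'e
inequality whose constant does not depend on $s$.

Several earlier works are close to ours. A first version of the theory of
\cite{LLH} is in \cite{LL1}. The sequel \cite{LL2} states $L^1$ compactness under
a uniform $L^\infty$ bound. It also studies $\Gamma$-convergence in the order,
after adding a Sobolev penalty and restricting to $H_0^{\lfloor r\rfloor+1}(Q)$,
so that the boundary terms above are absent. On an interval, representation
formulas, embeddings and limits of the derivative of a fixed function are studied
in \cite{SKM,BLNT,CC,LT}; Lemma \ref{lem:slice} is a sliced form of the
representation used there. For the Riesz fractional gradient, a different operator,
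compactness and $\Gamma$-convergence are due to Comi and Stefani \cite{CS1,CS2}.
Endpoint embeddings for partial fractional derivatives on $\R^N$ are due to
Kolyada \cite{Kol}, and Lemma \ref{lem:mixed} is a mixed norm inequality of the
type developed in \cite{Fou,AK}. The use of Mosco limits to complete a family of
regularizers in parameter learning is taken from \cite{DFKS}. To our knowledge,
the structure theorem and Theorems \ref{intro:compact} and \ref{intro:limit} are
new.

Section \ref{sec:prelim} sets up the fractional calculus. Section \ref{sec:space}
proves the structure and approximation theorems for a fixed order. Section
\ref{sec:analytic} contains the embedding and the results on sequences of orders.

\section{Preliminaries on fractional derivatives}\label{sec:prelim}

We write $\norm\cdot_q$ for the $L^q$ norm. For a measure, $\norm\mu$ is the sum
of the total variations of its entries. Constants $C$ depend only on $N$ and $k$.
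The variable on $F_i$ is $\hat x_i$, and $\sigma_i$ is the restriction of
$\mathcal H^{N-1}$ to $F_i$. Note that $Q,F_1,\dots,F_N$ are pairwise disjoint.

To keep track of boundary terms we work in $\Omega:=(-\infty,1)^N$. Functions and
finite measures on $Q$ are always extended by zero. Let $T\in\mathcal D'(\Omega)$
be supported in $[0,1)^N$, and let $S\in\mathcal D'(\R^N)$ be supported in
$[0,\infty)^N$. On $(-\infty,t)^N$, $t<1$, the convolution $S*T$ involves only the
restriction of $T$ to that set. Hence $S*T$ is well defined in $\Omega$, and such
convolution operators commute.

\begin{define}
Let $h_a(t):=t^{a-1}\chi_{(0,\infty)}(t)/\Gamma(a)$ for $a>0$. Extend this family
to all $a\in\R$ by $h_{a-1}=h_a'$ in $\mathcal D'(\R)$. We denote by $I_i^a$ the
convolution with $h_a$ in the variable $x_i$, and put $D_i^a:=I_i^{-a}$.
\end{define}

One has $h_0=\delta_0$ and $h_a*h_b=h_{a+b}$ (see \cite{SKM}), so
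$I_i^aI_i^b=I_i^{a+b}$. The operator $D_i:=D_i^1$ is the distributional derivative
in $\Omega$, and $D^\alpha$ has the usual meaning for a multi-index $\alpha$. The
Riemann--Liouville derivative $\partial_i^su$ is the restriction of $D_i^su$ to
$Q$. Likewise, $\nabla^{k,s}u$ is the restriction to $Q$ of
\[
D^{k,s}u:=(D_{j_1}\cdots D_{j_k}D_i^su)_{i,j_1,\dots,j_k}.
\]
We often use the bound $\int_0^th_a=t^a/\Gamma(1+a)\le2t^a$ for $0<a\le1$.

\begin{lemma}\label{lem:cont}
Let $s_n\to s$ in $[0,1]$.
\begin{enumerate}[1.]
\item If $u_n\wto u$ in $L^1(Q)$, then $D^{k,s_n}u_n\to D^{k,s}u$ in
$\mathcal D'(\Omega)$.
\item If $w\in C_c^\infty((0,\infty)^N)$, then $D_i^{s_n}w\to D_i^sw$ uniformly on
$Q$. Computed on all of $\R^N$, the functions $D_i^tw$, $0<t<1$, are bounded in
$L^1(\R^N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $D_i^s=D_i^2I_i^{2-s}=I_i^{2-s}D_i^2$, and $h_{2-s_n}\to h_{2-s}$ in
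$L^1(0,1)$. This gives both convergence statements. For the bound, write
$D_i^t=D_iI_i^{1-t}$ and split $h_{1-t}$ at the point $1$. The part on $(0,1)$ has
$L^1$ norm at most $2$. The derivative of the other part is a measure of mass
$2/\Gamma(1-t)\le2$. So
$\norm{D_i^tw}_{L^1(\R^N)}\le2\norm{\partial_iw}_{L^1(\R^N)}+2\norm w_{L^1(\R^N)}$.
\end{proof}

\begin{lemma}\label{lem:slice}
Let $0<s\le1$ and $u\in L^1(Q)$, and suppose that $\mu:=\partial_i^su$ is a finite
measure on $Q$.
\begin{enumerate}[1.]
\item There is $\gamma\in L^1(F_i)$ with $\norm\gamma_1\le2\norm u_1+\norm\mu$ such
that
\[
\nu:=D_i^su=\mu+\gamma\sigma_i,\qquad u=h_s(x_i)\gamma(\hat x_i)+I_i^s\mu .
\]
\item The measure $\nu$ disintegrates along the lines $\hat x_i=y$ as
$\int_{F_i}\nu_y\,dy$, where the $\nu_y$ are measures on $[0,1)$ and
$\int_{F_i}\norm{\nu_y}\,dy=\norm\nu$. Hence, for $t>0$, $I_i^t\nu$ is the function
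in $L^1(Q)$ with slices $h_t*\nu_y$.
\item If $s<1$ and $u\in L^{1/(1-s)}(Q)$, then $\gamma=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $w:=I_i^{1-s}u$ satisfies $\norm w_1\le2\norm u_1$ and
$\partial_iw=\mu$. By the slicing theorem \cite[Theorem 3.103]{AFP}, almost every
slice $w_y$ is in $BV(0,1)$, and $\int\norm{w_y'}\,dy=\norm\mu$. Put
$\gamma(y):=w_y(0+)$, so that $|\gamma(y)|\le\norm{w_y}_1+\norm{w_y'}$. The zero
extension of $w_y$ has derivative $\nu_y:=w_y'+\gamma(y)\delta_0$ on $(-\infty,1)$.
Statements 1 and 2 follow from Fubini's theorem and $u=I_i^s\nu$. In Statement 3,
H\"older's inequality gives, for almost every $y$,
\[
\frac1\e\int_0^\e|w_y|\le2\e^{-s}\int_0^\e|u_y|
\le2\norm{u_y}_{L^{1/(1-s)}(0,\e)}\to0\qquad\text{as }\e\to0. \qedhere
\]
\end{proof}

We finish with some facts on integer orders $m\ge1$. A distribution on $Q$ whose
derivatives of order $m$ are finite measures belongs to $W^{m-1,1}(Q)$, and hence to
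$BV^m(Q)$. This standard fact follows by mollification and Poincar\'e's inequality on
concentric cubes. For $g\in BV(Q)$, the case $s=1$ of Lemma \ref{lem:slice} is the
usual formula
\begin{equation}\label{trace}
D_ig=\partial_ig+(T_ig)\sigma_i .
\end{equation}
Consequently $v\in W^k_-$ if and only if $D^\beta v\in L^1$ for all $|\beta|\le k$.
Moreover,
\begin{equation}\label{integer}
D^{m-1,1}v=\nabla^mv+\sum_{i=1}^Ne_i^{\otimes m}\,(T_i\partial_i^{m-1}v)\,\sigma_i
\qquad\text{for }v\in BV^m(Q)\cap W^{m-1}_- .
\end{equation}
Indeed, let $|\alpha|=m$. By \eqref{trace}, $D^\alpha v-\partial^\alpha v$ is
concentrated on $F_l$ for each $l$ with $\alpha_l\ge1$. It therefore vanishes if
there are two such indices.

\section{The space of functions with bounded real order total variation}
\label{sec:space}

\subsection{Total variation with a general underlying norm}\label{sec:norm}
For a tensor-valued distribution $T$ on an open set $U$, put
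\[
\Phi(T)(U):=\sup\{\langle T,\varphi\rangle:\ \varphi\in C_c^\infty(U),\
\Phi^*(\varphi)\le1\},
\]
where $\Phi^*$ is the dual norm. This is finite exactly when $T$ is a finite
measure, and then it agrees with our earlier notation. By Fubini's theorem,
$\langle\partial_i^su,\varphi\rangle=\int_Qu\,\partial^s_{i,R}\varphi\,dx$, where
$\partial_{i,R}^s$ is the right-sided derivative. So the semi-norm $TV^r_{\ell^p}$,
defined by duality in \cite{LLH}, is $TV^r_\Phi$ for
\begin{equation}\label{LLHnorm}
\Phi=[(1-1/N)s+1/N]\,|\cdot|_{\ell^p}.
\end{equation}
This norm is admissible whether $|\cdot|_{\ell^p}$ is taken over all entries, or row
by row and then summed. Convergent sequences of exponents $p$ are covered by
\eqref{seq}.

If $\Phi_n\to\Phi$ pointwise, then $\Phi_n/\Phi\to1$ uniformly on nonzero tensors.
Together with the dual formula, this gives
\begin{equation}\label{lsc}
T_n\to T\text{ in }\mathcal D'(U)\quad\Longrightarrow\quad
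\Phi(T)(U)\le\liminf_{n\to\infty}\Phi_n(T_n)(U).
\end{equation}
In estimates we use $V^r(u):=\norm{\nabla^{k,s}u}$. Under \eqref{seq}, $V^{r_n}$ and
$TV^{r_n}_{\Phi_n}$ are comparable uniformly in $n$.

\subsection{Structure of $BV^r$ with fixed order}

\begin{theorem}[structure of $BV^r$]\label{thm:structure}
Let $N\ge2$ and $r=k+s$ with $0<s<1$. Then $u\in BV^r(Q)$ if and only if
\[
u=aK_s+v,\qquad a\in\R,\quad v\in W^k_-,\quad
\partial^\alpha v\in BV^s(Q)\text{ for }|\alpha|=k.
\]
For $k\ge1$ the number $a$ is unique. For $k=0$ we choose $a=\int_Qu\,dx$. The
following statements hold.
\begin{enumerate}[1.]
\item We have $\nabla^{k,s}v=\nabla^{k,s}u$, and there are $\gamma_i\in L^1(F_i)$
such that
\begin{equation}\label{diag}
D^{k,s}v=\nabla^{k,s}v+\sum_{i=1}^Ne_i^{\otimes(k+1)}\gamma_i\sigma_i .
\end{equation}
\item With $C$ independent of $s$,
\begin{equation}\label{poincare}
\norm v_{W^{k,1}(Q)}+\norm{D^{k,s}v}\le C\,V^r(u).
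\end{equation}
\item If $k\ge1$ and $u\in L^{1/(1-s)}(Q)$, then $a=0$.
\end{enumerate}
\end{theorem}

The proof uses the operators
\[
P_if:=s\,x_i^{s-1}\int_0^1f\,dx_i .
\]
They are commuting contractions of $L^1(Q)$, and $P_1\cdots P_Nf=K_s\int_Qf\,dx$.
Moreover, $P_i$ fixes every function of the form $h_s(x_i)\gamma(\hat x_i)$. For
$f\in BV^s(Q)$, Lemma \ref{lem:slice} therefore gives
$\norm{(1-P_i)f}_1\le2\norm{I_i^s\partial_i^sf}_1\le4\norm{\partial_i^sf}$. By
telescoping,
\begin{equation}\label{poincare0}
\Big\|f-K_s\int_Qf\,dx\Big\|_1\le4V^s(f).
\end{equation}
The next lemma compares the singularities in different directions.

\begin{lemma}\label{lem:corner}
Let $N\ge2$, $0<s<1$ and $u\in L^1(Q)$. Suppose that $g_i:=\partial_i^su\in BV(Q)$
for all $i$. Then there is $a\in\R$ such that
\[
u=aK_s+I_i^sg_i\qquad\text{for every }i.
\]
If $|D_i^su|(F_i)=0$ for one index $i$, then $a=0$.
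\end{lemma}

\begin{proof}
Let $X_i$ be the space of $f\in L^1(Q)$ for which $x_i\mapsto\int|f|\,d\hat x_i$ is
essentially bounded. By slicing, $BV(Q)\subset X_i$. The space $X_i$ is preserved by
$I_i^s$, and by $I_j^s$ and $P_j$ for $j\ne i$. Since $h_s$ is unbounded, a function
$h_s(x_i)c(\hat x_i)$ belongs to $X_i$ only if $c=0$.

For $j\neq i$, Lemma \ref{lem:slice} gives
\begin{equation}\label{two}
h_s(x_i)\gamma_i(\hat x_i)+I_i^sg_i=u=h_s(x_j)\gamma_j(\hat x_j)+I_j^sg_j .
\end{equation}
Applying $1-P_j$, we find
\[
h_s(x_i)\,(1-P_j)\gamma_i=(1-P_j)(I_j^sg_j-I_i^sg_i)\in X_i .
\]
Thus $\gamma_i=P_j\gamma_i$ for all $j\ne i$. Applying these $N-1$ identities in
succession shows that $h_s(x_i)\gamma_i=a_iK_s$ for a number $a_i$. Now \eqref{two}
gives $(a_i-a_j)K_s\in X_i$, so all $a_i$ are equal. Finally, $|D_i^su|(F_i)=0$ means
that $\gamma_i=0$, and then $a_i=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
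Since $D_i^sK_s$ is concentrated on $F_i$, we have $\nabla^{k,s}K_s=0$. For
$v\in W^k_-$ and $|\alpha|=k$ we have $D^\alpha D_i^sv=D_i^s\partial^\alpha v$. So
every function of the stated form is in $BV^r(Q)$. Uniqueness for $k\ge1$ holds
because $K_s\notin W^{1,1}(Q)$. For $k=0$ the remaining assertions follow from
\eqref{poincare0} and Lemma \ref{lem:slice}. From now on let $k\ge1$ and
$u\in BV^r(Q)$.

\emph{Step 1: the decomposition.} The distributions $g_i:=\partial_i^su$ belong to
$BV^k(Q)$. Take $a$ from Lemma \ref{lem:corner} and put $v:=u-aK_s$. Statement 3
follows from that lemma and Lemma \ref{lem:slice}(3). We claim that, for
$|\beta|\le k-1$,
\begin{equation}\label{claim}
D^\beta v\in L^1,\qquad D_i^sD^\beta v=\partial^\beta g_i\quad
\text{in $\Omega$, for all }i.
\end{equation}
For $\beta=0$ this is Lemma \ref{lem:corner}. Suppose it holds for $\beta$, fix $l$,
and put $f:=D_lD^\beta v$. By \eqref{trace},
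\begin{equation}\label{step}
D_i^sf=D_l\partial^\beta g_i
=\partial_l\partial^\beta g_i+(T_l\partial^\beta g_i)\sigma_l .
\end{equation}
Taking $i=l$ gives $f=I_l^sD_l\partial^\beta g_l$. This is in $L^1$, by Lemma
\ref{lem:slice}(2) applied with order $1$ to $\partial^\beta g_l$.

If $|\beta|\le k-2$, then $\partial_i^sf=\partial_l\partial^\beta g_i\in BV(Q)$ for
all $i$, and \eqref{step} shows that $|D_i^sf|(F_i)=0$ for $i\ne l$. Lemma
\ref{lem:corner} gives $f=I_i^s\partial_l\partial^\beta g_i$ for all $i$. This is
\eqref{claim} for $\beta+e_l$, and the claim follows by induction.

Now let $|\beta|=k-1$ and $\alpha=\beta+e_l$. We have shown that $D^\alpha v\in L^1$,
and it lies in $BV^s(Q)$ by \eqref{step}. In particular $v\in W^k_-$. The part of
$D_i^sD^\alpha v$ outside $Q$ is concentrated on $F_i$ by Lemma \ref{lem:slice}, and
on $F_l$ by \eqref{step}. If $\alpha\ne ke_i$ we can choose $l\ne i$, so this part
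vanishes. This proves \eqref{diag}.

\emph{Step 2: the estimate.} Write $V:=V^r(u)$. For $|\alpha|=k$ put
$a_\alpha:=\int_Q\partial^\alpha v\,dx$ and $I^\alpha:=\prod_iI_i^{\alpha_i}$. The
operator $I^\alpha$ is a contraction of $L^1(Q)$, and $v=I^\alpha\partial^\alpha v$.
By \eqref{poincare0},
\begin{equation}\label{aalpha}
\norm{\partial^\alpha v-a_\alpha K_s}_1\le4V,\qquad
\norm{v-a_\alpha I^\alpha K_s}_1\le4V .
\end{equation}
The function $I^\alpha K_s$ is a positive multiple of $\prod_ix_i^{s+\alpha_i-1}$.
With $b_\alpha:=(s+\alpha_1)/(s+\alpha_1+1)$, it satisfies
\[
\int_QI^\alpha K_s\,dx=\prod_i\frac{\Gamma(1+s)}{\Gamma(1+s+\alpha_i)}\ge(k+1)^{-k},
\qquad \int_Q(x_1-b_\alpha)I^\alpha K_s\,dx=0 .
\]
Hence $|\int_Q(x_1-b_\alpha)v\,dx|\le4V$. Since $b_{ke_1}-b_{ke_2}\ge1/6$, the choices
$\alpha=ke_1$ and $\alpha=ke_2$ together give $|\int_Qv\,dx|\le48V$. The second
inequality in \eqref{aalpha} now gives $|a_\alpha|\le CV$, and the first gives
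$\norm{\partial^\alpha v}_1\le CV$. Lower derivatives are controlled through
\begin{equation}\label{lower}
\partial^\beta v=I_1^{k-|\beta|}\partial_1^{k-|\beta|}\partial^\beta v,
\qquad|\beta|\le k .
\end{equation}
Lemma \ref{lem:slice}(1), applied to $\partial_i^kv$, gives $\norm{\gamma_i}_1\le CV$.
This proves \eqref{poincare}.
\end{proof}

\subsection{Strict approximation with smooth functions}

\begin{theorem}[$SV^r=BV^r$]\label{thm:smooth}
Let $N\ge2$, let $r>0$ be non-integer, and let $u\in BV^r(Q)$. There are
$u_m\in C^\infty(Q)\cap BV^r(Q)$ such that $u_m\to u$ in $L^1(Q)$ and
$TV^r_\Phi(u_m)\to TV^r_\Phi(u)$ for every norm $\Phi$.
\end{theorem}

A direct mollification would move the boundary part of \eqref{diag} into $Q$ and
increase the energy. We avoid this by first subtracting an explicit profile. For
$c=(c_1,\dots,c_N)$ with $c_i\in C_c^\infty(F_i)$, put
\[
B_r(c):=\sum_{i=1}^Nh_r(x_i)c_i(\hat x_i).
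\]
Let $s\in[0,1]$, $r=k+s>0$ and $|\alpha|=k$, and let $\hat\alpha$ be $\alpha$ without
its $i$-th entry. Then
\begin{equation}\label{profile}
D^\alpha D_j^s[h_r(x_i)c_i]=
\begin{cases}
h_{k-\alpha_i}(x_i)\,\partial^{\hat\alpha}c_i,&j=i,\\
h_{k+s-\alpha_i}(x_i)\,D_j^s\partial^{\hat\alpha}c_i,&j\ne i.
\end{cases}
\end{equation}
For $s>0$ all these terms are in $L^1(Q)$, except the one with $j=i$ and
$\alpha=ke_i$, which equals $c_i\sigma_i$. We fix mollifiers
$\rho_\delta\in C_c^\infty((0,\delta)^N)$, nonnegative and of integral one.

\begin{lemma}\label{lem:approx}
Let $r=k+s$ with $0<s\le1$, and let $v\in BV^r(Q)\cap L^p(Q)$, $1\le p\le\infty$,
satisfy \eqref{diag} with $\gamma_i\in L^1(F_i)$. Assume that $h_r\in L^p(0,1)$, or
that all $\gamma_i$ vanish. Then there are functions
\[
z_m=B_r(c^m)+w_m,\qquad c_i^m\in C_c^\infty(F_i),\quad
w_m\in C_c^\infty((0,\infty)^N),
\]
with the following properties.
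\begin{enumerate}[1.]
\item $c_i^m\to\gamma_i$ in $L^1(F_i)$, and
$\norm{c_i^m}_\infty\le\norm{\gamma_i}_\infty\in[0,\infty]$.
\item If $p<\infty$, then $z_m\to v$ in $L^p(Q)$. If $p=\infty$, then $z_m\to v$ in
$L^1(Q)$ and $\sup_m\norm{z_m}_\infty<\infty$.
\item $TV_\Phi^r(z_m)\to TV^r_\Phi(v)$ for every norm $\Phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $c^m$ as in Statement 1. Fix $m$, put $b:=B_r(c^m)$, and set
\[
z:=b+\rho_\delta*(v-b)=\rho_\delta*v+(b-\rho_\delta*b).
\]
Here $v-b$ is extended by zero outside $Q$, so
$\rho_\delta*(v-b)\in C_c^\infty((0,\infty)^N)$. By \eqref{diag} and \eqref{profile},
we have in $Q$
\[
\nabla^{k,s}z=\rho_\delta*\nabla^{k,s}v
+\big(\nabla^{k,s}b-\rho_\delta*\nabla^{k,s}b\big)
+\sum_ie_i^{\otimes(k+1)}\rho_\delta*\big((\gamma_i-c_i^m)\sigma_i\big).
\]
The first term has $\Phi$-variation at most $TV_\Phi^r(v)$. The second tends to $0$
in $L^1(Q)$ as $\delta\to0$, because $\nabla^{k,s}b\in L^1(Q)$. The third has $L^1$
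norm at most $\sum_i\norm{\gamma_i-c_i^m}_1$.

Our assumption gives $b\in L^p(Q)$. So, as $\delta\to0$, $z\to v$ in $L^1$, and in
$L^p$ if $p<\infty$. Suppose that $p=\infty$ and $b\neq0$, so that $r\ge1$. If $r>1$,
then $b$ is uniformly continuous on $\Omega$, and $b-\rho_\delta*b\to0$ uniformly on
$Q$. If $r=1$, then $\gamma_i=T_iv$, so $\norm b_\infty\le N\norm v_\infty$.

Taking $\delta=\delta_m$ small enough, we obtain Statement 2 and
$\limsup_m TV_\Phi^r(z_m)\le TV^r_\Phi(v)$ for all $\Phi$. The matching lower bound
follows from Lemma \ref{lem:cont} and \eqref{lsc}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Write $u=aK_s+v$ as in Theorem \ref{thm:structure}. Apply Lemma \ref{lem:approx} to
$v$ with $p=1$, and take $u_m:=aK_s+z_m$.
\end{proof}

\section{Analytic properties of the space $BV^r(Q)$}\label{sec:analytic}

\subsection{Embedding with fixed order}
Let $f^*$ be the nonincreasing rearrangement of $|f|$. We use the Lorentz norm
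$\norm f_{q,1}:=\int_0^\infty t^{1/q-1}f^*(t)\,dt$, which is at least $\norm f_q$.

\begin{theorem}[endpoint embedding]\label{thm:embed}
Let $u=aK_s+v$ be as in Theorem \ref{thm:structure}, and let $f=\partial^\alpha v$
with $|\alpha|=k$. Then, for all $\xi\in\R^N$,
\[
\norm f_{\frac N{N-s},1}\le\frac Cs\,V^r(u),\qquad
\norm{f(\cdot+\xi)-f}_{L^1(\R^N)}\le C|\xi|^sV^r(u).
\]
\end{theorem}

We need a mixed norm inequality of Fournier--Gagliardo type (compare \cite{Fou,AK}).
We include a proof in order to follow the dependence on $s$.

\begin{lemma}\label{lem:mixed}
Let $N\ge2$, $0<s<1$ and $\theta:=1/(1-s)$. Let $f$ be measurable on $Q$, and let
$0\le\psi_i\in L^1(F_i)$. Suppose that
\[
|\{x_i\in(0,1):\ |f(x)|>\lambda\}|\le(\psi_i(\hat x_i)/\lambda)^\theta
\]
for all $i$, almost all $\hat x_i$ and all $\lambda>0$. Then
$\norm f_{N/(N-s),1}\le Cs^{-1}\sum_i\norm{\psi_i}_1$.
\end{lemma}

\begin{proof}
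Put $\Psi:=\sum_i\psi_i^*$. For $m\in\mathbb Z$ let
\[
t_m:=2^{mN/(N-1)},\qquad Y_m:=\sum_{l\ge m}2^{l(1-s)}\Psi(2^l),\qquad
A_i:=\{\psi_i>\psi_i^*(2^m)\}.
\]
Then $|A_i|\le2^m$. The Loomis--Whitney inequality \cite{LW} bounds the measure of
$\{x:\hat x_i\in A_i\text{ for all }i\}$ by $\prod_i|A_i|^{1/(N-1)}\le t_m$. Also,
\[
\int_{F_i\setminus A_i}\psi_i^\theta
\le\int_0^\infty\min\{\psi_i^*(t),\psi_i^*(2^m)\}^\theta\,dt
\le2\sum_{l\ge m}2^l\Psi(2^l)^\theta\le2Y_m^\theta .
\]
Hence $|\{|f|>\lambda\}|\le t_m+2N(Y_m/\lambda)^\theta$, which gives
$f^*((2N+1)t_m)\le t_m^{s-1}Y_m$. Since $t_{m+1}\le4t_m$ and $t_m^{s-s/N}=2^{ms}$,
\[
\norm f_{\frac N{N-s},1}\le C\sum_m2^{ms}Y_m
=\frac C{1-2^{-s}}\sum_l2^l\Psi(2^l)\le\frac Cs\sum_i\norm{\psi_i}_1 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:embed}]
Fix $i$. By Lemma \ref{lem:slice} and \eqref{poincare}, the slices of $f$ in
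direction $i$ are $f_y=h_s*\nu_y$ on $(-\infty,1)$, with
$\int\norm{\nu_y}\,dy\le CV^r(u)$. Since $h_s$ decreases on $(0,\infty)$,
\begin{equation}\label{set}
\int_A|f_y|\le2|A|^s\norm{\nu_y}\qquad\text{for measurable }A\subset(0,1).
\end{equation}
Taking $A=\{|f_y|>\lambda\}$ verifies the hypothesis of Lemma \ref{lem:mixed} with
$\psi_i(y)=2\norm{\nu_y}$. This proves the first estimate.

For $t>0$ we have $\norm{h_s(\cdot+t)-h_s}_{L^1(\R)}=2\int_0^th_s\le4t^s$. We use
this on $(-\infty,1-t)$, and \eqref{set} on the rest of $(0,1)$, to get
$\norm{f_y(\cdot+t)-f_y}_{L^1(\R)}\le6t^s\norm{\nu_y}$. Integrating in $y$ and adding
over the coordinate directions gives the second estimate.
\end{proof}

\subsection{Compactness with respect to sequences of orders}
In statements on convergence in a given space, finitely many terms may be discarded.

\begin{theorem}[sharp compactness]\label{thm:compact}
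Let $N\ge2$, assume \eqref{seq} with $r>0$, and let $u_n\in L^1(Q)$ satisfy
\begin{equation}\label{bound}
\sup_n\Big\{\Big|\int_Qu_n\,dx\Big|+TV_{\Phi_n}^{r_n}(u_n)\Big\}<+\infty .
\end{equation}
Write $u_n=a_nK_{s_n}+v_n$ as in Theorem \ref{thm:structure}. Along a subsequence,
$a_n\to a$, and $v_n\to v$ in $L^q(Q)$ for all $q\in[1,\infty]$ with $1/q>1-r/N$.
Moreover, the following statements hold.
\begin{enumerate}[1.]
\item If $s>0$, then $v_n\to v$ in $W^{k,q}(Q)$ for $1\le q<N/(N-s)$, and
\[
u_n\to aK_s+v\ \text{ in }L^q(Q)\qquad\text{whenever }\ 1/q>\max\{1-r/N,\,1-s\}.
\]
\item If $s=0$, then $u_n\,dx\to v\,dx+a\delta_0$ weakly$^*$ as measures on
$\overline Q$. The subsequence converges in $L^1(Q)$ if and only if $a=0$, which is
the case if it is equi-integrable.
\item If $k\ge1$, then $u_n=v_n$ whenever $u_n\in L^{1/(1-s_n)}(Q)$.
\item The results are sharp for every sequence \eqref{seq} with $r>0$. If $s=0$, the
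case $a\neq0$ occurs. If $s>0$ and $1/q=1-s$, some sequence satisfying \eqref{bound}
has no subsequence converging in $L^q(Q)$. If $r\le N$ and $1/q=1-r/N$, there is such
a sequence in $C_c^\infty(Q)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{poincare}, $v_n$ is bounded in $W^{k,1}(Q)$. Hence
$a_n=\int_Q(u_n-v_n)\,dx$ is bounded, and we may assume that $a_n\to a$. We use the
Rellich--Kondrachov theorem: for $k\geq1$, $W^{k,q_0}(Q)$ embeds compactly in
$L^q(Q)$ if $1/q>1/q_0-k/N$.

Suppose that $s>0$, and let $|\alpha|=k$. By the translation estimate in Theorem
\ref{thm:embed} and the Kolmogorov--Riesz criterion, a subsequence of
$\partial^\alpha v_n$ converges in $L^1(Q)$. By the other estimate, it is eventually
bounded in $L^{q}(Q)$ for each $q<N/(N-s)$. Interpolation gives convergence in all
these spaces, and \eqref{lower} then gives $v_n\to v$ in $W^{k,q}(Q)$. If
$1/q>1-r/N$, there is $q_0\in[1,N/(N-s))$ with $1/q>1/q_0-k/N$, so $v_n\to v$ in
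$L^q(Q)$. By dominated convergence, $K_{s_n}\to K_s$ in $L^q(Q)$ when $1/q>1-s$. This
proves Statement 1.

Suppose that $s=0$. Then $r=k\ge1$, and the Rellich--Kondrachov theorem with $q_0=1$
gives the convergence of $v_n$. For $0<\e<1$ we have
$\int_{(0,\e)^N}K_{s_n}\,dx=\e^{Ns_n}\to1$, so $K_{s_n}\,dx\to\delta_0$ weakly$^*$.
If $a=0$, then $\norm{u_n-v_n}_1=|a_n|\to0$. If $a\ne0$, no further subsequence
converges weakly in $L^1(Q)$, so the Dunford--Pettis theorem excludes
equi-integrability. This proves Statement 2. Statement 3 is Theorem
\ref{thm:structure}(3).

For Statement 4, first take $u_n=K_{s_n}$, so that $a=1$. For $0<s<1$ the $L^1$ limit
$K_s$ is not in $L^{1/(1-s)}(Q)$. For $s=1$, no $u_n$ is bounded. Next let $r\le N$
and $1/q=1-r/N$. Choose $0\ne\phi\in C_c^\infty(Q)$, and let $\e_n\in(0,1)$ tend to
$0$ so slowly that $\e_n^{r_n-r}\to1$. Put $u_n(x):=\e_n^{r_n-N}\phi(x/\e_n)$. By
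scaling and Lemma \ref{lem:cont}(2), $V^{r_n}(u_n)$ is bounded. We have $u_n\to0$ in
$L^1(Q)$, whereas $\norm{u_n}_q=\e_n^{r_n-r}\norm\phi_q\to\norm\phi_q>0$.
\end{proof}

\subsection{The exact limit with respect to sequences of orders}
We say that $u_n\to u$ \emph{boundedly} if $u_n\to u$ in $L^1(Q)$ and
$\sup_n\norm{u_n}_\infty<\infty$.

\begin{theorem}[exact lower bound]\label{thm:limit}
Let $N\ge2$ and assume \eqref{seq}.
\begin{enumerate}[1.]
\item If $u_n\wto u$ in $L^1(Q)$, then
$\liminf_nTV^{r_n}_{\Phi_n}(u_n)\ge E_{k,s}(u)$.
\item Let $u\in L^p(Q)$, with $1\le p\le\infty$ and $(p,s)\ne(\infty,1)$. There is a
sequence $u_n\to u$, strongly in $L^p(Q)$ if $p<\infty$ and boundedly if $p=\infty$,
such that $TV^{r_n}_{\Phi_n}(u_n)\to E_{k,s}(u)$.
\item In the remaining case $(p,s)=(\infty,1)$, Statement 1 for sequences in
$L^\infty(Q)$ and the conclusion of Statement 2 hold with $E_{k,1}$ replaced by
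\[
E^\infty_k(u):=
\begin{cases}
TV^1_\Phi(u)+\sum_i\Phi(e_i)\norm{T_iu}_{L^1(F_i)},&k=0,\ u\in BV(Q),\\
TV^{k+1}_\Phi(u),&k\ge1,\ u\in W^k_-,\\
+\infty,&\text{otherwise}.
\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the lower bound.} Passing to a subsequence, we may assume that the
lower limit is a finite limit $L$. Lemma \ref{lem:cont} and \eqref{lsc} give
$L\ge\Phi(\nabla^{k,s}u)(Q)$. This is the assertion if $0<s<1$ or $k=0$. If $s=1$ and
$k\geq1$, Theorem \ref{thm:compact}(1) shows in addition that $u=a+v$, where $v$ is a
$W^{k,1}$ limit of elements of $W^k_-$. So $v\in W^k_-$, as required.

Let $s=0$ and $k\ge1$. By Theorem \ref{thm:compact}(2), along a subsequence $a_n\to0$
and $v_n\to u$ in $L^1(Q)$. Since $v_n$ is bounded in $W^{k,1}(Q)$, it converges in
$W^{k-1,1}(Q)$, and $u\in BV^k(Q)\cap W^{k-1}_-$. Put
$\gamma_i:=T_i\partial_i^{k-1}u$. By Lemma \ref{lem:cont} and \eqref{integer},
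\[
D^{k,s_n}v_n\to M:=\one\otimes\nabla^ku
+\sum_i\one\otimes e_i^{\otimes k}\,\gamma_i\sigma_i
\qquad\text{in }\mathcal D'(\Omega).
\]
Along a further subsequence, the measures $\nabla^{k,s_n}u_n$, extended by zero,
converge weakly$^*$ in $\Omega$ to a measure $\Lambda$. By \eqref{lsc},
$L\ge\Phi(\Lambda)(\Omega)$.

By \eqref{diag}, only the entries $(i,\dots,i)$ of $M-\Lambda$ can be nonzero, and
the $i$-th of them is supported in $\{x_i=0\}$. This hyperplane meets neither $Q$ nor
$F_j$ for $j\ne i$. Therefore $\Lambda=\one\otimes\nabla^ku$ on $Q$. On $F_i$, the
measure $\Lambda$ agrees with $(\one-e_i)\otimes e_i^{\otimes k}\gamma_i\sigma_i$
except possibly in the entry $(i,\dots,i)$, where the latter measure is zero. As
$\Phi$ is admissible,
\[
\Phi(\Lambda)(F_i)\ge\Phi\big((\one-e_i)\otimes e_i^{\otimes k}\big)\norm{\gamma_i}_1 .
\]
Adding the contributions of $Q,F_1,\dots,F_N$ gives $L\ge E_{k,0}(u)$.

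\emph{Step 2: recovery for $s>0$.} By Step 1, in Statement 2 it suffices to bound the
upper limit, and we may assume that $E_{k,s}(u)<\infty$. Write $u=aK_s+v$ with $v$
satisfying \eqref{diag}. For $k=0$ we take $a=0$ here and use Lemma \ref{lem:slice}.
For $k\ge1$ we use Theorem \ref{thm:structure} if $s<1$, and Definition \ref{def:E}
with \eqref{integer} if $s=1$.

If $1/p>1-s$, then $K_{s_n}\to K_s$ and $h_{r_n}\to h_r$ in $L^p$. Otherwise $s<1$
and $u\in L^{1/(1-s)}(Q)$, and there are two cases. If $k=0$, then $a=0$, and all
$\gamma_i$ vanish by Lemma \ref{lem:slice}(3). If $k\ge1$, then $a=0$ by Theorem
\ref{thm:structure}(3), and $h_{r_n}\to h_r$ uniformly on $(0,1)$ because $r>1$.

So Lemma \ref{lem:approx} applies to $v$ in every case. Put
\[
u_{m,n}:=aK_{s_n}+B_{r_n}(c^m)+w_m .
\]
For fixed $m$, the preceding paragraph shows that $u_{m,n}\to aK_s+z_m$ in $L^p(Q)$.
The map $t\mapsto h_t$ is continuous from $(0,\infty)$ to $L^1(0,1)$. Hence
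\eqref{profile} and Lemma \ref{lem:cont}(2) give
$\nabla^{k,s_n}u_{m,n}\to\nabla^{k,s}z_m$ in $L^1(Q)$. It follows that
\[
\lim_{m\to\infty}\lim_{n\to\infty}TV^{r_n}_{\Phi_n}(u_{m,n})
=\lim_{m\to\infty}TV_\Phi^r(z_m)=E_{k,s}(u).
\]
We take $u_n:=u_{m(n),n}$, with $m(n)\to\infty$ sufficiently slowly.

\emph{Step 3: recovery for $s=0$.} If $k=0$, Lemma \ref{lem:cont}(2) gives
\[
\lim_nTV^{s_n}_{\Phi_n}(\rho_\delta*u)
=\Phi(\one)\norm{\rho_\delta*u}_{L^1(Q)}\le E_{0,0}(u),
\]
and we let $\delta=\delta(n)\to0$ slowly.

Let $k\ge1$. By \eqref{integer}, Lemma \ref{lem:approx} applies to $u$ with $(k-1,1)$
in place of $(k,s)$ and with $\gamma_i=T_i\partial_i^{k-1}u$. It gives functions
$z_m=B_k(c^m)+w_m$. Put $u_{m,n}:=B_{k+s_n}(c^m)+w_m$. For fixed $m$,
$u_{m,n}\to z_m$ in $L^q(Q)$ for all finite $q$. If $k\ge2$ the convergence is
uniform. If $k=1$ and $p=\infty$, then $|h_{1+s_n}-h_1|\le1$ on $(0,1)$ gives
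$\norm{u_{m,n}-z_m}_\infty\le N\norm u_\infty$. By \eqref{profile} and Lemma
\ref{lem:cont}(2),
\[
\nabla^{k,s_n}u_{m,n}=\one\otimes\nabla^kz_m
+\sum_i(\one-e_i)\otimes e_i^{\otimes k}\,h_{s_n}(x_i)\,c_i^m+R_{m,n},
\]
where $\norm{R_{m,n}}_1\to0$ as $n\to\infty$. Since $\int_0^1h_{s_n}\to1$,
\[
\limsup_nTV^{r_n}_{\Phi_n}(u_{m,n})\le\Phi(\one\otimes\nabla^kz_m)(Q)
+\sum_i\Phi\big((\one-e_i)\otimes e_i^{\otimes k}\big)\norm{c_i^m}_1 .
\]
By Lemma \ref{lem:approx}, used with the norm $A\mapsto\Phi(\one\otimes A)$, the
right-hand side tends to $E_{k,0}(u)$ as $m\to\infty$. A diagonal sequence completes
the proof of Statement 2.

\emph{Step 4: the case $(p,s)=(\infty,1)$.} Let $k\ge1$. If $u_n\in L^\infty(Q)$ has
finite energy, then $a_n=0$, so Step 1 gives $u\in W^k_-$ and the lower bound. For
recovery, use Step 2 with $a=0$, noting that $h_{r_n}\to h_r$ uniformly on $(0,1)$.

Let $k=0$. By \eqref{trace}, $E_0^\infty(u)=\Phi(D^{0,1}u)(\Omega)$. For
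$u_n\in L^\infty(Q)$ of finite energy, Lemma \ref{lem:slice}(3) gives
$TV^{s_n}_{\Phi_n}(u_n)=\Phi_n(D^{0,s_n}u_n)(\Omega)$. The lower bound follows from
\eqref{lsc} with $U=\Omega$. For recovery, Lemma \ref{lem:cont}(2) gives
\[
\lim_nTV^{s_n}_{\Phi_n}(\rho_\delta*u)
=\int_Q\Phi(\rho_\delta*D^{0,1}u)\,dx\le E^\infty_0(u),
\]
and we again let $\delta(n)\to0$ slowly.
\end{proof}

\begin{remark}
For $r_n\downarrow k$, evaluating the fractional definition of \cite{LLH} at $s=0$
gives only the first term of \eqref{Ek0}. With \eqref{LLHnorm} and the entrywise
$\ell^p$ norm, for $u\in BV^k(Q)\cap W^{k-1}_-$ the full limit is
\[
E_{k,0}(u)=N^{1/p-1}\,|\nabla^ku|_{\ell^p}(Q)+\frac{(N-1)^{1/p}}N
\sum_{i=1}^N\int_{F_i}|T_i\partial_i^{k-1}u|\,d\mathcal H^{N-1}.
\]
Taking $u\in C_c^\infty(Q)$ shows that the factor $N^{1/p-1}$ must be kept when the
lower bound is written in terms of the classical variation of order $k$.
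\end{remark}

We can now describe how denoised images depend on the order.

\begin{corollary}\label{cor:ROF}
Let $N\ge2$, $f\in L^2(Q)$ and $\lambda>0$, and assume \eqref{seq}. The minimizers
$u_n$ of $\norm{u-f}_2^2+\lambda TV_{\Phi_n}^{r_n}(u)$ converge strongly in $L^2(Q)$
to the minimizer of $\norm{u-f}_2^2+\lambda E_{k,s}(u)$.
\end{corollary}

\begin{proof}
The $u_n$ exist and are unique by \eqref{lsc} and strict convexity. Comparison with
$0$ bounds them in $L^2(Q)$. By Theorem \ref{thm:limit}, every weak cluster point
minimizes the limit functional, and the minimum values converge. The limit functional
is strictly convex, so $u_n$ converges weakly to its unique minimizer $u$. Both terms
satisfy a lower bound and their sum converges. Hence
$\norm{u_n-f}_2\to\norm{u-f}_2$, and the convergence is strong.
\end{proof}

The denoised image is thus continuous in the order at non-integers, and left
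continuous at $1$. At an integer $m\ge1$ it jumps from the right for $f=1$. At an
integer $m\ge2$ it jumps from the left for $f=x_1$. Indeed, in both cases the
minimizer at order $m$ is $f$, while the limit energy of $f$ is positive or infinite.
Comparison with $tf$, $0\le t<1$, shows that $f$ does not minimize the limit problem.

We close with dimension one, where the structure is simpler.

\begin{proposition}\label{prop:1d}
Let $N=1$. Then the conclusion of Theorem \ref{thm:smooth} holds. Under \eqref{seq},
the following statements hold as well.
\begin{enumerate}[1.]
\item Let $r>0$, and let $\norm{u_n}_1+V^{r_n}(u_n)$ be bounded. If $s>0$, a
subsequence converges in $L^q$ whenever $1/q>1-s$. If $s=0$, then along a subsequence
$u_n-a_nK_{s_n}$ converges in $L^q$ for all $q<\infty$, where $a_n$ converges and
$a_n=0$ whenever $u_n\in L^{1/(1-s_n)}$.
\item Statements 1 and 2 of Theorem \ref{thm:limit} hold for $p<\infty$, with
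$\Phi(\nabla^{k,s}u)(Q)$ in place of $E_{k,s}(u)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $s\in[0,1]$ and $r=k+s>0$. By Lemma \ref{lem:slice} and Taylor's formula for
$\partial^su$, a function $u\in L^1$ has $\nabla^{k,s}u$ equal to a finite measure
$\mu$ exactly when
\begin{equation}\label{1d}
u=\sum_{l=0}^kc_lh_{s+l}+h_r*\mu
\end{equation}
for some numbers $c_l$. Here $c_0=0$ if $s<1$ and $u\in L^{1/(1-s)}$. Replacing $\mu$
by $\rho_\delta*\mu$ gives smooth functions that tend to $u$ in $L^1$ and have no
larger energy. With \eqref{lsc}, this proves strict approximation.

For Statement 1, write each $u_n$ in the form \eqref{1d}. For finite $q$ with
$1/q>1-r$ we have $h_{r_n}\to h_r$ in $L^q(0,1)$. By the Kolmogorov--Riesz criterion,
convolution with $h_r$ is compact from finite measures to $L^q(0,1)$. So
$h_{r_n}*\mu_n$ has a convergent subsequence. The coefficients $c_{l,n}$ are bounded.
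Otherwise, dividing by the largest one and taking a weak$^*$ limit on $[0,1]$ would
give a nontrivial linear relation among the independent measures $h_s,\dots,h_{s+k}$.
Statement 1 follows, with $a_n=c_{0,n}/\Gamma(1+s_n)$.

In Statement 2, the lower bound is Lemma \ref{lem:cont} with \eqref{lsc}. For $k=0$,
the recovery arguments in Steps 2 and 3 of the proof of Theorem \ref{thm:limit} do not
use $N\ge2$. For $k\ge1$, keep $c_l$ and $\mu$ in \eqref{1d} and replace $s$ by $s_n$.
The resulting functions have energy $\Phi_n(\mu)(Q)$. They converge to $u$ in $L^p$,
because $c_0=0$ unless $1/p>1-s$.
\end{proof}

\end{document}
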